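\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\bigskip}

\begin{document}

\title{A Packing Proof for the Exact Similar Mediation Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of van Garderen and van Giersbergen: a similar test of no mediation with a monotone boundary exists at level $\alpha>0$ precisely when $1/\alpha$ is an integer, and the boundary is then unique. On the probability scale, the sections of a similar critical region are intervals of length $\alpha$. By symmetry, sections taken a distance $\alpha$ apart cannot overlap, so $\lceil 1/\alpha\rceil$ of them must fit in the unit interval. This one observation gives both the condition on $\alpha$ and the boundary. We also show that the monotonicity assumption can be dropped.
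\end{abstract}

\section{Introduction}

This paper gives an elementary explanation of why exact similar tests for mediation arise at levels such as $1\%$, $5\%$ and $10\%$. Mediation analysis, popularized by \citet{BK1986}, asks whether $X$ affects $Y$ through a third variable $M$. In the regressions
\begin{align*}
M&=\theta_1X+\varepsilon_1,\\
Y&=\tau X+\theta_2M+\varepsilon_2,
\end{align*}
absence of mediation is the hypothesis $H_0:\theta_1\theta_2=0$. The test of \citet{Sobel1982} and the likelihood ratio test have a null rejection probability (NRP) far below the nominal level when both coefficients are small. This raises the question whether some test is \emph{similar}, meaning that its NRP is constant on $H_0$.

\citet[Theorem 2]{VG2021} answer this for tests that compare the smaller absolute $t$-statistic with a weakly increasing function $g$ of the larger one. A similar $g$ exists only at level zero and at reciprocals of integers, and at each of these levels there is exactly one. Their proof uses completeness of the normal family to obtain an equation between $g$ and its generalized inverse. It solves this equation recursively from the origin, deducing in turn a flat piece of $g$, a flat piece of the inverse, and the next jump. The last step is then compared with the limit of $g$, which is found by sending one parameter to infinity.

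The closest other work is \citet{MC2021}. Their Theorem 1 verifies the same test by conditioning on one statistic, and their Theorem 2 gives uniqueness, up to null sets, among nondecreasing boundaries.\footnote{The proof of their Theorem 2 is not in their main text and we have not seen it. Our comparison of proofs is therefore with Appendix C of \citet{VG2021}.} \citet{HVV2024} construct the test by enlarging the likelihood ratio region, and trace regions of this kind to \citet{Lehmann1952}, \citet{NS1987} and \citet{Berger1989}.

Our main contribution is a simpler proof of the whole theorem. After each absolute $t$-statistic is transformed by its null distribution function, the argument is as follows.
\begin{enumerate}
\item Similarity means that almost every section of the critical region is an interval of length $\alpha$.
\item Such an interval cannot contain two points $\alpha$ apart. Since the region is symmetric, the sections at two such points cannot overlap.
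\item Hence $\lceil 1/\alpha\rceil$ intervals of length $\alpha$ fit in $[0,1]$ without overlap. This forces $1/\alpha$ to be an integer and leaves only one position for each interval.
\end{enumerate}
The completeness argument in the first item is that of \citet{VG2021}, the check that the resulting test is similar is that of \citet{MC2021}, and the change of scale is standard. What we add is the packing argument in the second and third items. It replaces the generalized inverse, the recursive solution, the limit in the parameter, and the separate treatment of non-integer $1/\alpha$.

Section \ref{sec:theory} states the theorem and Section \ref{sec:nonmonotone} extends it to boundaries that are not monotone. Proofs are in the appendices.

\section{Theory}\label{sec:theory}

Let $T=(T_1,T_2)'$ be the $t$-statistics for $\theta_1$ and $\theta_2$. We work in the same Gaussian limit model as \citet{VG2021}, in which the null hypothesis reads $\mu_1\mu_2=0$.

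\begin{assumption}\label{as:normal}
$T\sim N(\mu,I_2)$ with $\mu=(\mu_1,\mu_2)'\in\mathbb R^2$.
\end{assumption}

\subsection{Critical Regions}

Write $\mathbb D$ for the set of weakly increasing right-continuous functions from $[0,\infty)$ to itself, and $\Phi$ for the standard normal distribution function.

\begin{definition}
The critical region with \emph{boundary function} $g$ is
\[
CR_g=\bigl\{(t_1,t_2)\in\mathbb R^2:\ \min(|t_1|,|t_2|)>g\bigl(\max(|t_1|,|t_2|)\bigr)\bigr\}.
\]
We call $g$ \emph{similar at level} $\alpha$ if $P_\mu[T\in CR_g]=\alpha$ whenever $\mu_1\mu_2=0$.
\end{definition}

Replacing $g(t)$ by $\min(g(t),t)$ does not change $CR_g$, and \citet{VG2021} adopt the convention $g(t)\le t$. We need it only for uniqueness at $\alpha=0$.

\begin{theorem}[van Garderen and van Giersbergen]\label{th:main}
Let Assumption \ref{as:normal} hold and let $0\le\alpha\le1$. Some $g\in\mathbb D$ is similar at level $\alpha$ if and only if $1/\alpha$ is an integer or $\alpha=0$. For $\alpha=1/n$ the only such function is
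\begin{equation}\label{eq:step}
g(t)=c_k\quad\text{for }c_k\le t<c_{k+1},\qquad k=0,\dots,n-1,
\end{equation}
where $c_k=\Phi^{-1}\bigl(\frac12+\frac{k}{2n}\bigr)$ and $c_n=\infty$. For $\alpha=0$ the only such function with $g(t)\le t$ is $g(t)=t$.
\end{theorem}

Appendix \ref{app:main} contains the proof. Two examples show how it works. At $\alpha=0.3$, a similar region would have four non-overlapping sections of length $0.3$ inside $[0,1]$, which is impossible. At $\alpha=0.05$, it has twenty non-overlapping sections of length $0.05$. These fill $[0,1]$, so their endpoints are the multiples of $0.05$. On the original scale the endpoints are the jumps of \eqref{eq:step}, from $c_1\approx0.063$ to $c_{19}\approx1.96$.

\section{Boundaries without Monotonicity}\label{sec:nonmonotone}

One might hope to reach other levels by allowing the boundary to decrease in places. This does not help, because similarity itself forces monotonicity.

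\begin{theorem}\label{th:borel}
Let Assumption \ref{as:normal} hold and let $g$ be a Borel function with $0\le g(t)\le t$ that is similar at level $\alpha$. Then $1/\alpha$ is an integer or $\alpha=0$, and $g$ agrees almost everywhere with the function in Theorem \ref{th:main}.
\end{theorem}

The proof, in Appendix \ref{app:borel}, is a short reduction to Theorem \ref{th:main}.

Some restriction on the shape of the region is needed, as the familiar device of addition modulo one shows. Let $U=2\Phi(|T_1|)-1$ and $V=2\Phi(|T_2|)-1$, and reject when the fractional part of $U+V$ is below $\alpha$. Under $H_0$ one of these two independent variables is uniform, so the test is similar for every $\alpha$. It escapes the packing argument because some of its sections split into two pieces, one at each end of the unit interval.

\section{Conclusion}

The integer condition and the uniqueness of the similar boundary both come from the fact that $\lceil1/\alpha\rceil$ intervals of length $\alpha$ fit in the unit interval only if they fill it. Normality is used only to put the statistics on a uniform scale and to obtain completeness. The proof does not make the exact test more attractive in practice. The test can reject when both $t$-statistics are close to zero, the kind of behavior criticized by \citet{PW1999}. By Theorem \ref{th:borel}, giving up monotonicity of the boundary does not remove this defect.

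\begin{appendices}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

The only statistical result we quote is completeness of the normal location family \citep[Theorem 4.3.1]{LR2005}: if $Z\sim N(0,1)$ and a bounded Borel function $h$ satisfies $E\,h(Z+m)=0$ for all real $m$, then $h=0$ almost everywhere (a.e.).

The function $F(t)=2\Phi(t)-1$ maps $[0,\infty)$ continuously and strictly increasingly onto $[0,1)$. Put $U=F(|T_1|)$, $V=F(|T_2|)$ and $G=F\circ g\circ F^{-1}$. For $u\in[0,1)$ define the \emph{section}
\[
S(u)=\bigl\{v\in[0,1):\ \min(u,v)>G(\max(u,v))\bigr\},
\]
and let $\ell(u)$ be its Lebesgue measure. The test rejects when $V\in S(U)$. Moreover, $v\in S(u)$ if and only if $u\in S(v)$.

\bigskip

\begin{proof}
Let $g\in\mathbb D$, so that $G$ is weakly increasing and right-continuous.
\begin{enumerate}
\item \emph{$S(u)$ is empty or an open interval with left endpoint $G(u)$.} If $v\le u$, then $v>G(u)$ implies $u>G(v)$ by monotonicity, and likewise with $u$ and $v$ exchanged. Hence
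\begin{equation}\label{eq:section}
S(u)=\{v: v>G(u)\}\cap\{v:G(v)<u\}.
\end{equation}
The last set has the form $[0,b)$, by monotonicity and right-continuity.

\item \emph{$g$ is similar at level $\alpha$ if and only if $\ell=\alpha$ a.e.} When $\mu_2=0$, the variable $V$ is uniform and independent of $T_1$, so the NRP is $E\,\ell(F(|T_1|))$. By completeness, this equals $\alpha$ for all $\mu_1$ exactly when $\ell=\alpha$ a.e. The axis $\mu_1=0$ gives the same condition by symmetry.

\item \emph{Sections $\alpha$ apart do not overlap.} Let $g$ be similar at level $\alpha>0$. By Steps 1 and 2, $S(u)=(G(u),G(u)+\alpha)\subset[0,1)$ for almost every $u$. If $v$ lies in both $S(u)$ and $S(u+\alpha)$, then the open interval $S(v)$ contains both $u$ and $u+\alpha$, so $\ell(v)>\alpha$. Such $v$ form a null set. As $G(u)\le G(u+\alpha)$, it follows that
\begin{equation}\label{eq:pack}
G(u)+\alpha\le G(u+\alpha)\quad(0\le u<1-\alpha),\qquad\quad G(u)+\alpha\le1\quad(0\le u<1)
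\end{equation}
for almost every $u$, and then for every $u$ by right-continuity.

\item \emph{Necessity and uniqueness.} Put $n=\lceil1/\alpha\rceil$. For each $u$ in the non-empty range $0\le u<1-(n-1)\alpha$, the inequalities \eqref{eq:pack} give
\[
0\le G(u)\le G(u+\alpha)-\alpha\le\dots\le G\bigl(u+(n-1)\alpha\bigr)-(n-1)\alpha\le1-n\alpha\le0 .
\]
Every term is therefore zero. Thus $\alpha=1/n$, and $G(u+k\alpha)=k\alpha$ for $0\le u<\alpha$ and $k=0,\dots,n-1$. Since $F(c_k)=k/n$, this is \eqref{eq:step}.

\item \emph{Existence.} For the function \eqref{eq:step} and $k/n<u<(k+1)/n$, formula \eqref{eq:section} gives $S(u)=(k/n,(k+1)/n)$. By Step 2, $g$ is similar at level $1/n$.

\item \emph{Level zero.} The boundary $g(t)=t$ never rejects. Conversely, $S(u)$ contains every $v$ with $G(u)<v<u$. So $\ell=0$ a.e.\ implies $G(u)\ge u$ a.e., and then everywhere by right-continuity. Together with $g(t)\le t$ this gives $g(t)=t$.
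\end{enumerate}
\end{proof}

\section{Proof of Theorem \ref{th:borel}}\label{app:borel}

\begin{proof}
Keep the notation of Appendix \ref{app:main} and write $\lambda$ for Lebesgue measure on $[0,1)$. Step 2 holds for any Borel $g$, so $\ell=\alpha$ a.e. By definition,
\[
S(u)=(G(u),u]\cup\{v>u:G(v)<u\}.
\]
Every $v<u$ satisfies $G(v)\le v<u$, so the second set has measure $\lambda\{v:G(v)<u\}-u$. Therefore
\[
\ell(u)=\lambda\{v:G(v)<u\}-G(u).
\]
The set $\{v:G(v)=u\}$ is null for all but countably many $u$. It follows that $G$ agrees a.e.\ with
\[
\tilde G(u)=\lambda\{v:G(v)\le u\}-\alpha ,
\]
which is weakly increasing and right-continuous. The bounds $0\le\tilde G(u)\le u$ hold a.e., hence everywhere, so $\tilde g=F^{-1}\circ\tilde G\circ F$ belongs to $\mathbb D$ and satisfies $\tilde g(t)\le t$. The tests defined by $g$ and $\tilde g$ can differ only when $\max(U,V)$ falls in a fixed null set, which has probability zero for every $\mu$. So $\tilde g$ is similar at level $\alpha$, and Theorem \ref{th:main} applies to it.
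\end{proof}

\end{appendices}

\end{document}
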